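# The complexity of edge pricing for selfish users with elastic demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karakostas and Kolliopoulos proved that heterogeneous selfish users with monotone elastic demands can always be taxed into an equilibrium of minimum total latency for the demands it realizes. They left open whether such taxes can be computed. We show that it is PPAD-hard to achieve any constant factor below the price of anarchy, which is the factor guaranteed by charging nothing. This holds for every latency family that meets their assumptions and is closed under scaling and adding constants. The demand function is given by an efficient algorithm and may couple classes of different tax sensitivity. For affine latencies the threshold is exactly 4/3.

Any two distinct sensitivities already give hardness within some constant factor. If the classes have prescribed paths, they also give hardness within 1 + 1/poly under logit modal split. On the positive side, we compute (1+ε)-optimal taxes in time polynomial in the input size and log(1/ε) when the demands remain monotone with costs measured in money. For this the latencies are polynomials with nonnegative coefficients, and the demands are Lipschitz with total bounded away from zero.

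## 1 Introduction

Consider a congested network shared by infinitesimal users, each of whom takes a cheapest path to her destination. The resulting steady state is a *Wardrop equilibrium*, and in general it does not minimize the total latency. The worst ratio between the equilibrium latency and the minimum is the *price of anarchy*. It equals 4/3 for affine latency functions and about 2.15 for polynomials of degree four [20, 9].

The standard remedy is to tax the edges [4]. Users are *heterogeneous*: a member of class $i$ regards one unit of money as $a(i)$ units of time, while the taxes must be the same for everyone. For fixed demands, taxes that induce a minimum-latency flow exist and can be found from that flow by linear programming [7, 23, 11, 14].

In practice, taxes also change how many people travel and by which mode. Karakostas and Kolliopoulos [15] therefore let the demand of class $i$ be a function $D_i(u)$ of the costs $u$ of all classes, with $-D$ monotone. Their leading example is the logit split of a population between two modes, the simplest case of which is

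$$D_1(u)=\frac{1}{1+e^{u_1-u_2}},\qquad D_2(u)=1-D_1(u). \tag{1}$$

They proved that some tax vector always induces an equilibrium of minimum latency for the demands that materialize. Their proof uses Brouwer's theorem, and in [15, Section 5] they remark that the underlying complementarity problem may be hard to solve. To our knowledge its complexity has remained open, as has the question of how much of the benefit of taxation can be obtained efficiently.

We show in Section 3 that, in the worst case, none of it can. Call a tax vector *$\rho$-optimal* if its equilibrium is within a factor $\rho$ of the minimum latency for the realized demands. Zero taxes achieve the price of anarchy. Theorem 1, our main result, states that every smaller constant is PPAD-hard to achieve, for every latency family that meets the assumptions of [15] and is closed under scaling and adding constants. The hard demand functions are given by algorithms, and they can be required to derive from a consumer surplus function.

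The same construction gives an unconditional lower bound. A planner who learns the demands by posting taxes and watching the traffic, as proposed for homogeneous users in [24], needs $2^{|E|^{\Omega(1)}}$ trials on a network with $|E|$ edges to improve on the guarantee of zero taxes.

Theorem 1 uses widely spread sensitivities. In Section 4 we show that any two distinct sensitivities give hardness within some constant factor, with affine latencies. If classes may be confined to listed paths, then constant demands and the logit split (1) suffice for hardness within an inverse-polynomial gap. We do not determine the threshold as a function of the spread.

All these reductions let demand react to the costs of classes with a different sensitivity. Section 5 shows that, for polynomial latencies and under the input conventions of Section 2, this is unavoidable. If the demands remain monotone when costs are expressed in money, then two monotone variational inequalities yield $(1+\varepsilon)$-optimal taxes in polynomial time. The ratio of the revenue to the total latency is bounded independently of the network. This case includes homogeneous users, demands of the form $D_i(u_i)$, and logit splits between modes of equal sensitivity. The same analysis places the general problem in PPAD.

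Trivial algorithms are known to be best possible, unless P = NP, for edge removal [21] and for taxes that count toward the social cost when latencies are affine [8]. Taxing only a subnetwork is also NP-hard [13]. In our problem a perfect solution always exists, so those arguments do not apply. Griesbach et al. [12] obtain PPAD-hardness for a carbon pricing problem from the hardness of computing the equilibrium itself. Here the equilibrium of any given tax vector can be approximated in polynomial time, and the difficulty lies only in choosing the taxes.

Our starting point is Rubinstein's hardness theorem for Euclidean fixed points [22], which we amplify in Lemma 1. We do not need the recent PCP theorem for PPAD [17]. Our algorithm builds on an idea of Brown and Marden [5], who showed for fixed demands that large flow-dependent multiples of the marginal costs overcome heterogeneity.

## 2 Preliminaries

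**The model:** Let $G=(V,E)$ be a directed network, possibly with parallel edges. Class $i=1,\dots,k$ has an origin, a different destination, a sensitivity $a(i)>0$ and a path set $\mathcal P_i$. Unless a list is specified, $\mathcal P_i$ consists of all simple paths from the origin to the destination. We write $x_e$ for the total flow on edge $e$.

As in [15], every latency function $l_e$ is *admissible*: it is continuous and strictly increasing, $l_e(0)\ge0$, and $xl_e(x)$ is convex and continuously differentiable. Under taxes $b\ge0$, a user of class $i$ on path $P$ has cost

$$T_P=\sum_{e\in P}l_e(x_e)+a(i)\sum_{e\in P}b_e .$$

Let $u_i$ be the least cost of a path in $\mathcal P_i$. In an *equilibrium*, class $i$ routes $D_i(u)$ units, all on paths of cost $u_i$.

**Definition 1** *The demand function $D$ is* monotone in time *if, for all $u,u'\ge0$,*
$$\sum_i (D_i(u)-D_i(u'))(u_i-u_i')\le0 .$$
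*It is* monotone in money *if this holds with the $i$th term divided by $a(i)$.*

Throughout, $D$ is positive, bounded, continuous and monotone in time. These are the hypotheses of [15, Theorem 1]. Every $b$ then has an equilibrium, and its edge flow $x$ and cost vector $u$ are unique [1]. Let $L(x)=\sum_e x_el_e(x_e)$, and let $\mathrm{OPT}(d)$ be the minimum of $L$ over flows with demands $d$.

**Definition 2** *Taxes $b$ are* $\rho$-optimal *if their equilibrium satisfies $L(x)\le\rho\cdot\mathrm{OPT}(D(u))$.*

By [15], 1-optimal taxes always exist. For a family $\mathcal L$ of latency functions put

$$\beta(\mathcal L)=\sup_{l\in\mathcal L}\ \sup_{0<x\le v}\frac{x\,(l(v)-l(x))}{v\,l(v)},\qquad \rho^*(\mathcal L)=\frac1{1-\beta(\mathcal L)} .$$

An untaxed equilibrium is also an equilibrium for the fixed demands $D(u)$. Hence $b=0$ is $\rho^*(\mathcal L)$-optimal [20, 9].

**The input:** We call a function *efficient* if it comes with a Lipschitz constant and an algorithm that evaluates it at rational points, to any requested number of bits, in polynomial time. An instance has rational sensitivities, an efficient $D$, and rationals with $0<d_{\min}\le\sum_iD_i(u)\le d_{\max}$ for all $u$. The stated properties of $D$ are promises. A *polynomial latency* is a nonconstant polynomial, given by its list of nonnegative rational coefficients.

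We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{clip}_I(s)$ for the point of the interval $I$ nearest to $s$. We use three known results.

**Proposition 1** [22, Theorem 1.4 and Sections 3–4] *There are constants $c_0,\Lambda_0>0$ such that, given an efficient $\Lambda_0$-Lipschitz map $F:[0,1]^n\to[0,1]^n$, it is PPAD-hard to find $z$ with $\|F(z)-z\|\le c_0\sqrt n$. If $F$ is a black box, a randomized algorithm needs $2^{\Omega(n)}$ evaluations.*

We call such a point $z$ a *solution for $F$*.

**Proposition 2** (threshold games [19, 10]) *Given a loopless digraph, it is PPAD-hard to find values $X_v\in[0,1]$ with the following property, where $Y_v$ is the sum of $X$ over the in-neighbors of $v$. If $Y_v>\frac12+\frac18$ then $X_v\le\frac18$, and if $Y_v<\frac12-\frac18$ then $X_v\ge\frac78$.*

For a map $\Phi$ on a polytope $Z$, the *gap* of $z\in Z$ is $\max_{z'\in Z}\langle\Phi(z),z-z'\rangle$.

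**Proposition 3** *Let $Z$ be given by linear inequalities and let $\Phi$ be efficient. Finding a point of gap at most $\delta$ is in PPAD. If $\Phi$ is monotone, such a point can be found in time polynomial in the input size and $\log(1/\delta)$.*

The first statement is Brouwer's problem [18] for the projection of $z-\Phi(z)$ onto $Z$. The second follows from the ellipsoid method [16, 3]. The accuracy certificates of [16] apply to any bounded vector field, so approximate evaluation of $\Phi$ suffices.

## 3 The price of anarchy is the approximation threshold

In this section we show that the guarantee of zero taxes cannot be improved efficiently.

**Theorem 1** *Let $\mathcal L$ be a family of admissible latency functions, closed under multiplication by positive constants and addition of positive constants. For every constant $1\le\rho<\rho^*(\mathcal L)$, finding $\rho$-optimal taxes is PPAD-hard. This holds on disjoint unions of four-node networks with two fixed latency functions from $\mathcal L$, and under either one of the following restrictions:*

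*(i) the sensitivities belong to a finite set that depends only on $\mathcal L$ and $\rho$;*

*(ii) $D=-\nabla S$ for a convex function $S$, and the ratio of any two sensitivities is at most polynomial in $|E|$.*

The function $S$ in (ii) is the consumer surplus. Together with Theorem 4 below, Theorem 1 classifies the polynomial case.

**Corollary 1** *For polynomial latencies of degree at most $p$, let $\rho_p=\big(1-p(p+1)^{-(p+1)/p}\big)^{-1}$. Finding $\rho$-optimal taxes is PPAD-complete for every constant $1<\rho<\rho_p$. For $\rho\ge\rho_p$ the vector $b=0$ is a solution.*

**Corollary 2** *In the setting of Theorem 1(i), suppose that $D$ is unknown. In one step an algorithm may evaluate $D$ at a point, or post taxes and observe an equilibrium. Then a randomized algorithm needs $2^{|E|^{\Omega(1)}}$ steps to find $\rho$-optimal taxes.*

### 3.1 Proof of Theorem 1

The network consists of many copies of Pigou's two-route example. In one copy, a tax helps only if it matches the sensitivity of the users. If it is much too small they crowd onto one route, and if it is much too large they crowd onto the other. Both outcomes lose the full price of anarchy.

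The demand function reads the taxes and chooses the sensitivity present in each copy. Lemma 1 makes it hard to match the sensitivity in even a small fraction of the copies. Classes of tiny demand and very high sensitivity make the demand function monotone. Lemma 2 is needed only for part (ii). Both lemmata are proved in Section 3.2.

**Lemma 1** *For every $\varepsilon\in(0,1)$ there are constants $\eta,\Lambda>0$ with the following property. From a map $F$ as in Proposition 1 one can construct in polynomial time an efficient $\Lambda$-Lipschitz map $g:\mathbb R^N\to[-1,1]^N$. From any $y$ such that $|g_j(y)-y_j|\le\eta$ for at least $\varepsilon N$ indices $j$, a solution for $F$ can be recovered in polynomial time. Evaluating $g$ and recovering the solution each take $O(1)$ evaluations of $F$.*

**Lemma 2** *Let $B,\delta>0$ be constants. Let $\nu:\mathbb R^N\to[0,1]$ be efficient, $O(1)$-Lipschitz, and unchanged when its arguments are clipped to $[-B,B]$. There is a $C^2$ function $\tilde\nu:\mathbb R^N\to[0,1]$ with $|\tilde\nu-\nu|\le\delta$ whose first and second derivatives are bounded by $\mathrm{poly}(N)$. Both $\tilde\nu$ and $\nabla\tilde\nu$ are efficient, and $\partial_j\tilde\nu(\tau)=0$ whenever $|\tau_j|\ge B+1$.*

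**Constants.** Since $\rho<\rho^*(\mathcal L)$, there are $l\in\mathcal L$, a rational $v>0$ and $\hat x\in[0,v]$ with

$$\omega:=\frac{\hat x\,l(\hat x)+(v-\hat x)\,l(v)}{v\,l(v)}<\frac1\rho .$$

Choose the unit of flow so that $v=1$, and put $c=l(1)$. Fix a rational $\varepsilon\in(0,\frac14)$ with

$$(1-\varepsilon)(1-2\varepsilon)>\rho\,(\omega+\varepsilon), \tag{2}$$

and let $\tilde l=(1-\varepsilon)c+\varepsilon l\in\mathcal L$. Take $\eta$ and $g$ from Lemma 1. Fix an integer $M$ with

$$2^{1-M\eta}\le2\varepsilon c,\qquad 2^{M\eta-1}>2l(2). \tag{3}$$

Next fix a rational $\delta>0$ so small that $\xi=(8M+22)\delta$ is at most 1 and

$$(\hat x+\xi)\,l(\hat x+\xi)+(1-\hat x+\xi)\,\tilde l(1+\xi)\le(\omega+\varepsilon)c. \tag{4}$$

This is possible because the left side equals $\omega c$ at $\xi=0$. Finally, put $Z_0=2l(4M+20)$ and fix a rational $0<\gamma\le\delta/Z_0$. Two further integers, $\mu$ and $A>2^M$, are chosen below.

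**The network.** There are $N$ disjoint *diamonds*. Diamond $j$ has two routes from $s_j$ to $t_j$, with two edges each. The edges of the *upper* route have latency $l$ and sign $\sigma_e=1$. Those of the *lower* route have latency $\tilde l$ and sign $\sigma_e=-1$. The diamond carries $2M+10$ classes:

- *main classes* $(j,r)$ from $s_j$ to $t_j$, of sensitivity $2^r$, for $r=-M,\dots,M$;
- an *anchor* $(j,*)$ from $s_j$ to $t_j$, of sensitivity $A$;
- for each edge $e$, two *probes* $e',e''$ from its tail to its head, of sensitivities $A$ and $2A$.

**The demands.** Define the following linear functions of $u$, where the sum runs over the edges of diamond $j$:

$$\tau_j=\frac1A\sum_e\sigma_e(u_{e''}-u_{e'}),\qquad \zeta_{jr}=u_{jr}-\frac{2^r}{A}u_{j*}.$$

Let

$$\bar\tau_j=\mathrm{clip}_{[4^{-M},4^M]}(\tau_j),\qquad y_j=-\frac{\log_2\bar\tau_j}M,\qquad \nu_{jr}=\max\{0,\ 1-|Mg_j(y)-r|\}.$$

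Then $y_j\in[-2,2]$ and $\sum_r\nu_{jr}=1$. The map $\bar\tau\mapsto\nu$ has a Lipschitz constant $\Lambda_1$ that does not depend on $N$. The demands are

$$D_{jr}=\mathrm{clip}_{[\delta,2]}(\nu_{jr}+2\delta-\gamma\zeta_{jr}),\qquad D_{j*}=\delta-\frac1A\sum_r2^rD_{jr}, \tag{5}$$

$$D_{e'}=\delta+\frac{\sigma_e\mu\bar\tau_j}A,\qquad D_{e''}=\delta-\frac{\sigma_e\mu\bar\tau_j}A .$$

Choose $\mu\ge\Lambda_1^2/(4\gamma)$. Then choose $A$ so large that all anchor and probe demands lie in $[\delta/2,2\delta]$. Neither choice depends on $N$. The function $D$ is positive, bounded and efficient.

**Claim 1** *$D$ is monotone in time.*

**Proof of Claim:** Let $\Delta$ denote differences between two cost vectors. Clipping is nondecreasing and 1-Lipschitz, so

$$(\Delta D_{jr})^2\le\Delta D_{jr}\,(\Delta\nu_{jr}-\gamma\Delta\zeta_{jr}).$$

Hence $\Delta D_{jr}\Delta\zeta_{jr}\le(\Delta\nu_{jr})^2/(4\gamma)$. The main classes and the anchor of diamond $j$ contribute exactly $\sum_r\Delta D_{jr}\Delta\zeta_{jr}$ to $\langle\Delta D,\Delta u\rangle$. Its probes contribute $-\mu\Delta\bar\tau_j\Delta\tau_j\le-\mu(\Delta\bar\tau_j)^2$. Therefore

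$$\langle\Delta D,\Delta u\rangle\le\frac{\|\Delta\nu\|^2}{4\gamma}-\mu\|\Delta\bar\tau\|^2\le0 .\qquad\square$$

**The equilibrium.** Fix any $b\ge0$ and consider its equilibrium. A probe has only one path, so $u_{e''}-u_{e'}=Ab_e$. Thus $\tau_j$ is the tax of the upper route minus that of the lower route, and $y$ can be read off from $b$.

Every demand is at most 2, so every route has latency at most $Z_0$. Let $b^-_j$ be the smaller of the two route taxes. Both $u_{jr}-2^rb_j^-$ and $u_{j*}-Ab_j^-$ lie in $[0,Z_0]$. Hence $|\zeta_{jr}|\le Z_0$, and (5) gives $\nu_{jr}+\delta\le D_{jr}\le\nu_{jr}+3\delta$. We use only the weaker bounds

$$\nu_{jr}\le D_{jr}\le\nu_{jr}+4\delta. \tag{6}$$

So the demand of a diamond consists of one unit from $s_j$ to $t_j$ and at most $\xi$ further units. Sending $\hat x$ of the first unit along the upper route and the rest of it along the lower route gives, by (4),

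$$\mathrm{OPT}(D(u))\le2(\omega+\varepsilon)cN. \tag{7}$$

**Claim 2** *If $|g_j(y)-y_j|>\eta$, the total latency in diamond $j$ is at least $2(1-2\varepsilon)c$.*

**Proof of Claim:** Call $(j,r)$ *active* if $\nu_{jr}>0$, that is, if $|r-Mg_j(y)|<1$. By (6) the active classes have total demand at least 1. It suffices to show that each of their users has latency at least $2(1-2\varepsilon)c$. The lower route always has latency at least $2(1-\varepsilon)c$.

Suppose $y_j>g_j(y)+\eta$. Then $y_j>-2$, so $\tau_j\le\bar\tau_j=2^{-My_j}$. By (3), every active class has $2^r\tau_j\le2^{1-M\eta}\le2\varepsilon c$. If one of them uses the lower route, the upper route must have latency at least $2(1-\varepsilon)c-2\varepsilon c$. If none does, the upper route carries at least one unit and has latency at least $2c$.

Suppose $y_j<g_j(y)-\eta$. Then $y_j<2$, so $\tau_j\ge2^{-My_j}$, and every active class has $2^r\tau_j\ge2^{M\eta-1}>2l(2)$. No edge carries more than $1+\xi\le2$ units, so the lower route has latency at most $2l(2)$. All active users therefore take the lower route. $\square$

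If fewer than $\varepsilon N$ indices satisfy $|g_j(y)-y_j|\le\eta$, then Claim 2, (2) and (7) give

$$L(x)\ge2(1-\varepsilon)(1-2\varepsilon)cN>\rho\cdot\mathrm{OPT}(D(u)).$$

By Lemma 1, every $\rho$-optimal $b$ therefore yields a solution for $F$. This proves part (i).

**Demands with a surplus function.** Apply Lemma 2 with $B=4^M$ to each $\nu_{jr}$, viewed as a function of $\tau$. Let $\kappa$ be the convex function with $\kappa(0)=0$ and $\kappa'=\mathrm{clip}_{[-B-1,B+1]}$. Define

$$S(u)=\max_{\delta\le d_{jr}\le2}\ \sum_{j,r}d_{jr}\left(\frac{\tilde\nu_{jr}(\tau)+2\delta-d_{jr}/2}{\gamma}-\zeta_{jr}\right)+\mu\sum_j\kappa(\tau_j)-\delta\sum_iu_i ,$$

where the last sum runs over the anchors and probes.

For fixed $d$, the Hessian of $\sum d_{jr}\tilde\nu_{jr}(\tau)/\gamma$ has norm at most $\mathrm{poly}(N)$. Its $j$th row and column vanish when $|\tau_j|\ge B+1$, and otherwise $\kappa''(\tau_j)=1$. For a suitable $\mu=\mathrm{poly}(N)$, the function $S$ is therefore a maximum of convex functions, and so it is convex.

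The maximizer $d$ is unique, so $S$ is differentiable, and we set $D=-\nabla S$. The main and anchor demands are then given by (5) with $\tilde\nu$ in place of $\nu$. Each probe demand differs from $\delta$ by at most $\mathrm{poly}(N)/A$. A suitable $A=\mathrm{poly}(N)$ keeps the anchor and probe demands in $[\delta/2,2\delta]$. This $D$ is efficient and monotone in time, and it satisfies (6) at equilibrium because $|\tilde\nu-\nu|\le\delta$. The rest of the argument is unchanged. This completes the proof of Theorem 1. $\square$

**Proof of Corollary 2:** In the construction for part (i), an evaluation of $D$ needs one evaluation of $g$. A posted tax vector determines $y$, and its equilibria depend on $F$ only through $g(y)$. Every step can thus be simulated with $O(1)$ evaluations of $F$. Since $|E|=4N=n^{O(1)}$, the bound follows from Proposition 1. $\square$

### 3.2 Proofs of Lemmata 1 and 2

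**Proof of Lemma 1** We build $g(y)$ one digit at a time. Each digit encodes a value of $F$ at a point decoded from those coordinates on which $y$ has matched the previous digits. If many coordinates match all the digits, then in some round very few drop out, and that round produces a solution.

Let $\Pi$ be the projection onto $[0,1]^n$ and put $\bar F(z)=F(\Pi(\sqrt n z))/\sqrt n$. This map sends $\mathbb R^n$ into the unit ball and is $\Lambda_0$-Lipschitz. If $\|\bar F(z)-z\|\le c_0/2$, then $\Pi(\sqrt n z)$ is a solution for $F$, with room left for rounding errors. We write $\mathbb E_j$ for the average over $j=1,\dots,N$.

*The encoding.* We first construct vectors $h_1,\dots,h_N\in\mathbb R^n$ and a constant $c_1>0$ such that, for every $z$,

$$\mathbb E_j\langle h_j,z\rangle^2\le\|z\|^2,\qquad\mathbb E_j\langle h_j,z\rangle^4\le3\|z\|^4, \tag{8}$$

$$|\langle h_j,z\rangle|\ge c_1\|z\|\quad\text{for all but at most }\varepsilon N/2\text{ indices } j. \tag{9}$$

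Let $s$ be uniform in a 4-wise independent family of sign vectors of polynomial size [2]. Then $\mathbb E\langle s,z\rangle^2=\|z\|^2$ and $\mathbb E\langle s,z\rangle^4\le3\|z\|^4$. By the Paley–Zygmund inequality, $|\langle s,z\rangle|\ge\|z\|/2$ with probability at least $3/16$.

Fix an integer $q$ with $(13/16)^q+1/q\le\varepsilon/2$. Let the $h_j$ list, with multiplicity, all vectors $q^{-2}\sum_{i=1}^q k_is_i$ with $k_i\in\{1,\dots,q\}$ and $s_i$ in the family. Then $N=n^{O(1)}$, and (8) follows from Minkowski's inequality.

Put $c_1=1/(4q^2)$. Except with probability $(13/16)^q$, some $i$ has $|\langle s_i,z\rangle|\ge\|z\|/2$. With everything else fixed, the $q$ choices of $k_i$ then give values of $\langle h_j,z\rangle$ that are at least $2c_1\|z\|$ apart. At most one of them has absolute value below $c_1\|z\|$. This proves (9).

*The map.* Choose, in this order, positive rational constants $\gamma,C,\theta$ and an integer $K$ with

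$$\gamma\le\frac{\varepsilon c_1^2c_0^2}{32},\qquad\frac6{C^2}\le\gamma,\qquad\theta\le\frac13,\qquad18C^2\theta^2\le\gamma,\qquad\frac{32C^2}K\le\gamma .$$

Let $\psi$ equal 1 on $[-2C,2C]$, vanish outside $(-3C,3C)$, and be linear in between. Given $y$, set $y^0=2Cy$. For $t=1,\dots,K$, let $z^t$ minimize

$$J_t(z)=\mathbb E_j\,\psi(y_j^{t-1})\big(y_j^{t-1}-\langle h_j,z\rangle\big)^2+\gamma\|z\|^2,$$

and put

$$o_j^t=\mathrm{clip}_{[-C,C]}\langle h_j,\bar F(z^t)\rangle,\qquad y^t=(y^{t-1}-o^t)/\theta .$$

Define $g(y)=\frac1{2C}\sum_{t=1}^K\theta^{t-1}o^t$. Then $g(y)\in[-1,1]^N$ and

$$y-g(y)=\theta^Ky^K/(2C). \tag{10}$$

*The Lipschitz bound.* On $\mathbb R^N$ use the norm $\|w\|_N=(\mathbb E_jw_j^2)^{1/2}$. If a round has input $w=y^{t-1}$, its minimizer $z$ solves

$$Qz=\mathbb E_j\psi(w_j)w_jh_j,\qquad Q=\mathbb E_j\psi(w_j)h_jh_j^T+\gamma I\succeq\gamma I .$$

Since $J_t(0)\le9C^2$, we have $\|z\|\le3C/\sqrt\gamma$. For a second input $w'$ with minimizer $z'$,

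$$Q(z-z')=\mathbb E_j\big(\psi(w_j)w_j-\psi(w_j')w_j'\big)h_j-\mathbb E_j\big(\psi(w_j)-\psi(w_j')\big)\langle h_j,z'\rangle h_j .$$

Take the inner product with a unit vector. The functions $\psi(s)$ and $s\psi(s)$ are Lipschitz, so Cauchy–Schwarz and (8) bound both terms by $O(\|w-w'\|_N)$. The second term is where the fourth moment is used. Hence $\|z-z'\|=O(\|w-w'\|_N)$, and by (8) the output $o^t$ changes by at most $\Lambda_0\|z-z'\|$ in the norm $\|\cdot\|_N$.

There are $K$ rounds, so $g$ has a Lipschitz constant that depends only on $\varepsilon$. Each round solves one linear system and evaluates $F$ once, so $g$ is efficient.

*Recovering a solution.* Let $\eta=\theta^K$ and $S_t=\{j:|y_j^t|\le3C\}$. By (10), the hypothesis on $y$ gives $|S_K|\ge\varepsilon N$. If $j\in S_t$, then $|y_j^{t-1}|\le C+3C\theta\le2C$. Thus $S_t\subseteq S_{t-1}$, and $\psi(y_j^{t-1})=1$ on $S_t$. As the sets are nested, some round $t$ has $|S_{t-1}\setminus S_t|\le N/K$. For this round put $z'=\bar F(z^t)$.

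The quantity $|y_j^{t-1}-o_j^t|$ is at most $3C\theta$ on $S_t$ and at most $4C$ on $S_{t-1}\setminus S_t$. All other indices have weight zero in $J_t$. Moreover,

$$\mathbb E_j\big(o_j^t-\langle h_j,z'\rangle\big)^2\le\frac{\mathbb E_j\langle h_j,z'\rangle^4}{C^2}\le\frac3{C^2}.$$

It follows that

$$J_t(z')\le18C^2\theta^2+\frac{32C^2}K+\frac6{C^2}+\gamma\le4\gamma .$$

On the other hand, $z^t$ minimizes the nonnegative quadratic $J_t$. By (9) and $|S_t|\ge\varepsilon N$,

$$J_t(z')\ge J_t(z')-J_t(z^t)\ge\frac1N\sum_{j\in S_t}\langle h_j,z'-z^t\rangle^2\ge\frac{\varepsilon c_1^2}2\|z'-z^t\|^2 .$$

So $\|\bar F(z^t)-z^t\|\le c_0/2$, and trying all $K$ rounds recovers a solution. $\square$

**Proof of Lemma 2** We average over shifted grids, in the manner of [6]. Choose a spacing $\ell=1/\mathrm{poly}(N)$ such that $\nu$ varies by at most $\delta$ on any cube of side $\ell$. For $s=0,\dots,N$, let $z_s(\tau)$ be the center of the cell containing $\tau$ in the grid $\ell\,(\mathbb Z+\frac s{N+1})^N$.

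Let $\varphi:\mathbb R\to[0,1]$ be a 1-periodic $C^2$ piecewise polynomial that vanishes within distance $\frac1{4(N+1)}$ of the integers and equals 1 at distance at least $\frac1{2(N+1)}$ from them. Its first two derivatives can be taken to be $O(N^2)$. Put

$$w_s(\tau)=\prod_j\varphi\Big(\frac{\tau_j}\ell-\frac s{N+1}\Big),\qquad\hat\nu(\tau)=\frac{\sum_sw_s(\tau)\,\nu(z_s(\tau))}{\sum_sw_s(\tau)} .$$

Each of the $N$ coordinates produces a factor below 1 for at most one $s$, so the denominator is at least 1. Each $w_s$ vanishes near the cell boundaries of its grid. Hence $\hat\nu$ is $C^2$ with polynomially bounded derivatives, it is efficient together with its gradient, and $|\hat\nu-\nu|\le\delta$.

Let $\chi$ be a fixed nondecreasing $C^2$ piecewise polynomial that is the identity on $[-B,B]$ and has derivative zero outside $(-B-1,B+1)$. Then $\tilde\nu(\tau)=\hat\nu(\chi(\tau_1),\dots,\chi(\tau_N))$ has all the required properties. $\square$

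## 4 Users with two sensitivities

We now show that any amount of heterogeneity causes hardness. By changing the currency we may take the two sensitivities to be 1 and $a$. Throughout this section, $a>1$ is a fixed rational.

**Theorem 2** *There is a constant $\rho>1$, depending only on $a$, such that finding $\rho$-optimal taxes is PPAD-hard for affine latencies and sensitivities in $\{1,a\}$.*

**Proof:** Take one diamond for each coordinate of the map $F$ of Proposition 1. Upper edges have latency $x/2$ and lower edges have latency $x/2+1$. Diamond $j$ has two main classes $(j,1)$ and $(j,a)$, of sensitivities 1 and $a$. The probes $e',e''$ of each edge also have sensitivities 1 and $a$. Put $p_e=u_{e''}-u_{e'}$ and

$$\tau_j=\frac{\sum_e\sigma_ep_e}{a-1},\qquad y_j=\mathrm{clip}_{[0,1]}\Big(\frac{a\tau_j-1}{a-1}\Big),$$

$$\zeta_j=u_{j1}-u_{ja}+\sum_{e\text{ upper}}p_e,\qquad z_j=\mathrm{clip}_{[-1,1]}\big(F_j(y)-y_j-\gamma\zeta_j\big),$$

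where $\gamma$ is a rational with $0<\gamma\le c_0/(24(a-1))$.

The main demands are $D_{j1}=\frac52+z_j$ and $D_{ja}=\frac32-z_j$. For a constant $\mu$ and $W=\mu+2$, let $D_{e''}=W-\mu y_j+z_j$ on upper edges and $D_{e''}=W+\mu y_j$ on lower edges. Let $D_{e'}=2W-D_{e''}$. As in Claim 1,

$$\langle\Delta D,\Delta u\rangle=\sum_j\big(\Delta z_j\Delta\zeta_j-\mu(a-1)\Delta y_j\Delta\tau_j\big)\le\Big(\frac{(\Lambda_0+1)^2}{4\gamma}-\frac{\mu(a-1)^2}a\Big)\|\Delta y\|^2 .$$

We choose $\mu$ so that this is nonpositive.

At equilibrium $p_e=(a-1)b_e$, so $\tau_j$ is again the difference of the route taxes. Write the main flow on the upper route as $\frac52+w_j$. A direct calculation shows that the total latency of the diamond exceeds its minimum by $2w_j^2$. The latency of the lower route exceeds that of the upper route by $\phi_j=1-2w_j$, and $|\phi_j|\le6$. We claim that

$$|F_j(y)-y_j|\le\frac{2a}{a-1}|w_j|+\frac{c_0}4. \tag{11}$$

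This is trivial if $|w_j|\ge\frac32$. Otherwise both routes carry main flow, which forces $|\tau_j|\le6$. Since

$$\zeta_j=\min\{0,\phi_j-\tau_j\}-\min\{0,\phi_j-a\tau_j\},$$

we get $|\zeta_j|\le6(a-1)$. So $z_j$ is within $c_0/4$ of $F_j(y)-y_j$.

If $z_j\le w_j$, then $F_j(y)-y_j\le|w_j|+c_0/4$. If $z_j>w_j$, then class $(j,1)$ uses the lower route, so $\tau_j\ge\phi_j$ and $F_j(y)-y_j\le1-y_j\le2a|w_j|/(a-1)$.

In the other direction, if $z_j\ge w_j$, then $y_j-F_j(y)\le|w_j|+c_0/4$. If $z_j<w_j$, then class $(j,a)$ uses the upper route, so $a\tau_j\le\phi_j$ and $y_j-F_j(y)\le y_j\le2|w_j|/(a-1)$. This proves (11).

The minimum latency is $C_an$ for a constant $C_a$. Thus $\rho$-optimality gives $2\|w\|^2\le(\rho-1)C_an$. If the constant $\rho$ is close enough to 1, then (11) shows that $y$ is a solution for $F$. $\square$

The next theorem needs no specially designed demand function.

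**Theorem 3** *There is a polynomial $q$ such that finding $(1+1/q(|E|))$-optimal taxes is PPAD-hard under the following conditions. The latencies are affine and the sensitivities lie in $\{1,a\}$. Each class has a list of at most two paths, and classes may share their endpoints and sensitivity. Each demand is either constant or one side of a logit split (1).*

**Proof:** We reduce from a threshold game with $n$ vertices. Small classes will force the taxes to be nearly proportional to the marginal costs. The logit splits then act as threshold gates. Put

$$K=\Big\lceil\frac{16(a+2)}{a-1}\Big\rceil,\qquad W=(a+1)(2Kn+8)+1,$$

and let the integer $J$ be a sufficiently large polynomial in $n$.

*The network.* A *resource* is an edge $e$ together with a parallel *bypass* $\bar e$. There are the following resources:

- $J$ *units* of latency 1, indexed cyclically;
- a resource $w$ of latency 1 and a resource $z$ of latency $Jx/4$;
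- for each vertex $v$, resources $(v,1),\dots,(v,K)$ of latency $Wx/2+WK(n-\mathrm{out}(v))$;
- for each vertex $v$, a resource $v^*$ of constant latency $aWKn+(a-1)WK\big(\frac12+Kn\cdot\mathrm{in}(v)\big)$.

Here $\mathrm{in}(v)$ and $\mathrm{out}(v)$ are the degrees of $v$. Resource $w$ goes from a node $o'$ to a node $o$. All other resources are placed in series from a node $s$ to a node $t$. We add the edges $os$, $ot$ and $ts$. These three edges and the bypasses have latency 0. Finally we add $\delta x$ to every latency function, where $\delta$ is a sufficiently small inverse polynomial. Below, $o(1)$ denotes $\delta$ times a polynomially bounded quantity.

For a set $R$ of resources with $w\notin R$, let $P(R)$ be the $s$–$t$ path that uses the resources in $R$ and bypasses the others. For any $R$, let $P'(R)$ be the corresponding $o'$–$t$ path through the edge $os$.

*The classes.* One class has sensitivity 1, demand 1 and the single path $P(\{z\})$. Let $I_v$ be the set of all resources $(v',h)$ such that $v'$ is an in-neighbor of $v$. For each $(v,h)$ there is a logit split (1) between two classes:

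- mode 1 has sensitivity $a$ and the single path $P(I_v\cup\{(v,h)\})$;
- mode 2 has sensitivity 1 and the single path $P(I_v\cup\{v^*\})$.

The remaining classes are *comparators*. Each has constant demand $\delta$ and two paths. For every non-unit resource $e$, every cyclic interval $R$ of units of length $0,\dots,J$, and each of the two sensitivities, there is a comparator with paths $P'(\{e\})$ and $P'(R)$. There are two more comparators, of sensitivity 1. The first has paths $P'(\emptyset)$ and $(w,ot)$. The second has paths $(\bar w,ot,ts)$ and $(w,os)$.

Fix $(1+1/q)$-optimal taxes and their equilibrium. Let $X_{vh}$ be the demand of mode 1 in split $(v,h)$. Put $X_v=\frac1K\sum_hX_{vh}$, and define $Y_v$ as in Proposition 2. Let $m_e$ be the marginal cost $(xl_e(x))'$, computed without the comparators' flow and without the terms $\delta x$. Both modes of a split traverse $I_v$, so

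$$m_{(v,h)}=W(X_{vh}+Kn),\qquad m_z=J/2 .$$

For $J$ large, every non-unit resource has $1\le m_e\le J-1$.

*Comparators agree with the marginal costs.* Suppose the paths of a comparator satisfy $m(P)\le m(Q)-\frac12$. Then $T_P\le T_Q$. Otherwise all its flow is on $Q$, and moving it to $P$ saves $\delta(\frac12-o(1))\ge\delta/4$ in total latency. The total latency is polynomially bounded, so this is impossible for a suitable $q$.

For $\alpha\in\{1,a\}$ define

$$c^\alpha(e)=\frac{l_e(x_e)-l_{\bar e}(x_{\bar e})}\alpha+b_e-b_{\bar e},$$

and let $\lambda_\alpha$ be the average of $c^\alpha$ over the units. Compare a non-unit resource $e$ with the intervals of lengths $k_-=\lfloor m_e-\frac12\rfloor$ and $k_+=\lceil m_e+\frac12\rceil$. Averaging over cyclic shifts gives $k_-\lambda_\alpha\le c^\alpha(e)\le k_+\lambda_\alpha$. Hence $\lambda_\alpha\ge0$ and

$$|c^\alpha(e)-m_e\lambda_\alpha|\le2\lambda_\alpha. \tag{12}$$

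*The taxes are large.* Write $\lambda=\lambda_1$ and $a'=1-1/a$. By definition,

$$\lambda_1-\lambda_a=a'+o(1),\qquad c^1(z)-c^a(z)=a'J/4+o(1).$$

Subtracting the two instances of (12) for $z$ gives $a'J/4-o(1)\le2\lambda_1+2\lambda_a\le4\lambda$. So $\lambda\ge a'J/20$. The latency of a mode-1 path has a bound that does not depend on $J$. We choose $J$ so large that $\lambda$ is at least 3 and at least $a-1$ times this bound.

*The bypasses are cheap.* In each of the last two comparators, the first path has marginal cost 0 and the second has marginal cost 1. Add the two resulting inequalities. The costs of $os$ and $ot$ cancel, and that of $ts$ is nonnegative. So $P(\emptyset)$ costs at most $2c^1(w)\le6\lambda$ at sensitivity 1. By (12), for a set $R$ of non-unit resources, the cost of $P(R)$ at sensitivity 1 is within $(2|R|+6)\lambda$ of $\lambda\sum_{e\in R}m_e$.

*The gates.* The cost of a path at sensitivity $a$ equals $a$ times its cost at sensitivity 1, minus $a-1$ times its latency. Each path of split $(v,h)$ contains at most $Kn+1$ resources. Substituting the marginal costs, we find that the costs $u_1,u_2$ of its two modes satisfy

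$$\left|\frac{u_1-u_2}{\lambda W}-aX_{vh}-(a-1)K\Big(Y_v-\frac12\Big)\right|\le\frac{(a+1)(2Kn+8)+1}{W}=1 .$$

If $Y_v>\frac12+\frac1{16}$, then $u_1-u_2\ge\lambda W\ge3$, and (1) gives $X_{vh}<\frac1{16}$ for all $h$. If $Y_v<\frac12-\frac1{16}$, then $u_1-u_2\le-3$, and $X_{vh}>\frac{15}{16}$ for all $h$.

The equilibrium edge flows can be computed from $b$ to any accuracy, as shown at the end of Section 5. From them we obtain values in $[0,1]$ within $1/(16n)$ of the $X_v$. These values solve the threshold game. $\square$

## 5 Computing near-optimal taxes

Suppose that each $D_i$ depends only on the costs of classes with sensitivity $a(i)$. Then monotonicity in time holds separately for each sensitivity, and so $D$ is also monotone in money. The next theorem shows that this property makes the problem tractable.

**Theorem 4** *Let the latencies be polynomial of degree at most $p$, and let $\varepsilon\in(0,1]$ be given in binary. Each class may use all paths or a given list.*

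*(i) Finding $(1+\varepsilon)$-optimal taxes is in PPAD.*

*(ii) If $D$ is monotone in money as well as in time, such taxes can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*In both cases the taxes obtained and their equilibrium $x^*$ satisfy*
$$\min_ia(i)\cdot\sum_eb_ex_e^*=O(p^8/\varepsilon^4)\cdot L(x^*).$$

**Proof:** Change the currency so that $\min_ia(i)=1$. Put $m_e(x)=(xl_e(x))'$, $\vartheta=\varepsilon/(10(p+1))$ and $\lambda=p^3/\vartheta^4$. The taxes will be $\lambda m_e(x_e)$ for a suitable flow $x$.

*The variational inequalities.* Let $Z_i$ be the polytope of triples $(f_i,d_i,u_i)$ in which $0\le d_i\le d_{\max}$, $0\le u_i\le U$, and $f_i$ is an edge flow of class $i$ of value $d_i$ with entries at most $d_{\max}$. For a listed path set, $f_i$ is expressed through path variables. The number $U$ bounds every path cost when the edge flows are at most $kd_{\max}$ and $b_e\le\lambda m_e(kd_{\max})$. Let $Z=\prod_iZ_i$ and $x=\sum_if_i$.

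Given edge costs $c_i(x)$ for each class, the *time operator* on $Z$ has $i$th block

$$\big(c_i(x),\ -u_i,\ d_i-D_i(u)\big).$$

The *money operator* is obtained by dividing this block by $a(i)$. The difference of two such blocks, paired with the difference of the two points, equals

$$\langle\Delta c_i,\Delta f_i\rangle-\Delta D_i\,\Delta u_i. \tag{13}$$

The gap is a sum of nonnegative terms, one for each block. So a money gap of $\delta$ implies a time gap of at most $a_{\max}\delta$, where $a_{\max}=\max_ia(i)$. The equilibrium for taxes $b$ has gap 0 for the costs $l(x)+a(i)b$.

Put $h_e=l_e-l_e(0)$, $H(x)=\sum_ex_eh_e(x_e)$ and $s_0=d_{\min}/|E|$. In every equilibrium some edge carries at least $s_0$, so $H\ge H_0:=\min_es_0h_e(s_0)>0$. Let $\delta=H_0/(16\lambda a_{\max})$.

*The algorithm for (ii).*

1. Find a point of money gap at most $\delta$ for the costs $l(0)+a(i)\lambda m(x)$. Call its flow $x^0$.
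2. Find a point of money gap at most $\delta$ for the costs $l(x^0)+a(i)\lambda m(x)$. Call its flow $x^1$.
3. Output $b=\lambda m(x^1)$.

In both steps the latency term is a constant. By (13) and monotonicity in money, both money operators are monotone, so Proposition 3 gives the running time.

*Two estimates.* Let $R(x,x')=\langle h(x)-h(x'),x-x'\rangle$. An increment of $m_e$ is between 2 and $p+1$ times the corresponding increment of $h_e$. Furthermore, if $0\le x,x',z\le w$ coordinatewise, then

$$\sum_e|h_e(x_e)-h_e(x_e')|\,z_e\le\sqrt{p\,R(x,x')\,H(w)}. \tag{14}$$

This is Cauchy–Schwarz: the difference quotient of $h_e$ is at most $h_e'(w_e)$, and $w_e^2h_e'(w_e)\le p\,w_eh_e(w_e)$.

*The three flows are close.* Let $x^*$ be the equilibrium flow for $b$. Put $w=\max\{x^0,x^1,x^*\}$ coordinatewise and $\bar H=H(w)\ge H_0$. Test each of the two computed points against the other and add the inequalities. By (13), monotonicity in money and $a(i)\ge1$,

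$$\lambda\langle m(x^1)-m(x^0),x^1-x^0\rangle\le\sum_i\frac{\langle h(x^0),f_i^0-f_i^1\rangle}{a(i)}+2\delta\le H(x^0)+2\delta\le\frac98\bar H .$$

Therefore

$$R(x^0,x^1)\le\frac{9\bar H}{16\lambda}. \tag{15}$$

Now test the second point and the equilibrium against each other, using the time operators. The tax terms cancel, and monotonicity in time gives

$$\langle l(x^0)-l(x^*),x^1-x^*\rangle\le a_{\max}\delta. \tag{16}$$

Combining (14), (15) and (16),

$$R(x^1,x^*)\le\langle h(x^1)-h(x^0),x^1-x^*\rangle+a_{\max}\delta\le\frac34\bar H\sqrt{\frac p\lambda}+\frac{\bar H}{16\lambda}\le\frac{\vartheta^2\bar H}p. \tag{17}$$

By (15), the last bound holds for $R(x^0,x^1)$ too. Since $(sh_e(s))'\le2sh_e'(s)$, inequality (14) gives

$$\bar H-H(x^*)\le2\sum_ew_e\Big(|h_e(x_e^0)-h_e(x_e^1)|+|h_e(x_e^1)-h_e(x_e^*)|\Big)\le4\vartheta\bar H .$$

As $\vartheta\le\frac18$, we conclude that $\bar H\le2L(x^*)$.

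*Near-optimality.* Let $\hat x=\sum_i\hat f_i$ be a minimum-latency flow for the equilibrium demands. For every class,

$$\langle l(x^*)/a(i)+b,\ f_i^*-\hat f_i\rangle\le0 .$$

Summing over the classes gives

$$\lambda\langle m(x^1),x^*-\hat x\rangle\le\langle l(x^*),\hat x\rangle\le L(x^*)+L(\hat x)\le2L(x^*).$$

We now use the convexity of $L$, then (17) and (14) with $\max\{w,\hat x\}$ in place of $w$:

$$\begin{aligned}
L(x^*)-L(\hat x)&\le\langle m(x^1),x^*-\hat x\rangle+\langle m(x^*)-m(x^1),x^*-\hat x\rangle\\
&\le\frac2\lambda L(x^*)+(p+1)\vartheta\sqrt{\bar H\,(\bar H+L(\hat x))}\\
&\le\Big(\frac2\lambda+\frac{\sqrt6\,\varepsilon}{10}\Big)L(x^*)\ \le\ \frac\varepsilon2L(x^*).
\end{aligned}$$

Hence $L(x^*)\le(1+\varepsilon)L(\hat x)$. By (14) and (17), the revenue is

$$\lambda\langle m(x^1),x^*\rangle\le\lambda(p+1)\big(L(x^*)+\vartheta\bar H\big)\le2\lambda(p+1)L(x^*)=O(p^8/\varepsilon^4)\cdot L(x^*).$$

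*Part (i).* By Proposition 3, finding a point of time gap at most $\delta$ for the costs $l(x)+a(i)\lambda m(x)$ is in PPAD. Let $x^0=x^1$ be its flow and set $b=\lambda m(x^1)$. Now (15) is trivial, and it was the only step of the analysis that used monotonicity in money. The rest applies unchanged. $\square$

The same formulation computes the equilibrium of any given tax vector $b$, with $U$ chosen for that vector. The time operator with costs $l(x)+a(i)b$ is monotone by (13). A point of gap $\delta$ has $R(x,x^*)\le\delta$, so the edge flows are obtained to any number of bits in polynomial time. This is the fact used at the end of the proof of Theorem 3.

## References

[1] H. Z. Aashtiani and T. L. Magnanti. Equilibria on a congested transportation network. *SIAM Journal on Algebraic and Discrete Methods*, 2, pp. 213–226, 1981.

[2] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, pp. 567–583, 1986.

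[3] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[4] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation.* Yale University Press, 1956.

[5] P. N. Brown and J. R. Marden. Optimal mechanisms for robust coordination in congestion games. *IEEE Transactions on Automatic Control*, 63(8), 2018.

[6] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

[7] R. Cole, Y. Dodis, and T. Roughgarden. Pricing network edges for heterogeneous selfish users. In *Proceedings of STOC*, pp. 521–530, 2003.

[8] R. Cole, Y. Dodis, and T. Roughgarden. How much can taxes help selfish routing? *Journal of Computer and System Sciences*, 72(3), pp. 444–467, 2006.

[9] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research*, 29(4), pp. 961–976, 2004.

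[10] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In *Proceedings of FOCS*, 2022. arXiv:2209.15149.

[11] L. Fleischer, K. Jain, and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. In *Proceedings of FOCS*, pp. 277–285, 2004.

[12] S. M. Griesbach, T. Harks, M. Klimm, M. Markl, and P. Warode. Carbon pricing in traffic networks. arXiv:2508.09280.

[13] M. Hoefer, L. Olbrich, and A. Skopalik. Taxing subnetworks. In *Proceedings of WINE*, 2008.

[14] G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for heterogeneous selfish users. In *Proceedings of FOCS*, pp. 268–276, 2004.

[15] G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for selfish users with elastic demands. *Algorithmica*, 53(2), 2009.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), pp. 52–78, 2010.

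[17] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[18] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3), pp. 498–532, 1994.

[19] C. H. Papadimitriou and B. Peng. Public goods games in directed networks. In *Proceedings of EC*, 2021.

[20] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2), pp. 341–364, 2003.

[21] T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72(5), pp. 922–953, 2006.

[22] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *Proceedings of FOCS*, 2016. arXiv:1606.04550.

[23] H. Yang and H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B*, 38, pp. 1–15, 2004.

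[24] H. Yang, Q. Meng, and D.-H. Lee. Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions. *Transportation Research Part B*, 38, pp. 477–493, 2004.
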